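# Semidefinite Initialization and Mirror Descent: Global Guarantees for Smoothed Gromov–Wasserstein Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For general costs, the standard solvers for Gromov–Wasserstein (GW) and entropic GW (EGW) problems are only guaranteed to approach stationary points, and computing GW exactly is NP-hard. We prove that a small random perturbation of one input makes global guarantees possible. Let the first space be an arbitrary, uniformly weighted finite space whose pairwise costs are perturbed independently. Let the second be any finite space, possibly chosen after the perturbation. With high probability, for every regularization $\varepsilon\ge0$, one convex program finds a coupling within a constant factor of the global optimum and certifies this. For bounded metrics perturbed at scale $\sigma$ the factor is $O(\sigma^{-p})$, which is the exact order of the program's gap. One mirror descent step makes the error quadratic in the optimal value, and quasi-polynomial time gives any factor $1+\eta$. If the second space is a noisy copy of the first and $\varepsilon$ is small, mirror descent converges linearly to the global minimizer. Discrete perturbations are also covered. After each vertex pair of an arbitrary graph is flipped with probability $q\ge N^{-c}$, its edit distance to every other graph can be approximated within a factor $\mathrm{poly}(1/q)$ in polynomial time.

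## 1. Introduction

The GW distance [1] compares two spaces by searching for the coupling that least distorts their internal costs. This search is a non-convex quadratic program. In practice one adds an entropic penalty and runs mirror descent (MD), which solves an entropic optimal transport (EOT) problem at each step [2]. Convergence results were developed in [3, 4, 5]. Most recently, Marks, Rioux and Passeggeri [6] proved that averaged mirror descent (AMD) and a dual gradient method approach stationarity for arbitrary costs.

A stationary coupling, however, need not be a good alignment, and global guarantees are scarce. Computing GW is NP-hard [7]. For the closely related graph edit distance, so is approximation within any constant factor [8]. Positive results assume a large regularization [3] or a fixed Euclidean dimension [9], or they allow an additive error [10, 11]. An additive error says little when the two spaces are close, which is when their alignment matters. Chen, Nguyen, Koh and Soh [12] introduced a semidefinite relaxation of GW, related to that of [13]. They observed that it is often tight and asked whether the instances met in practice are tractable.

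Smoothed analysis [14] gives such a question a precise form: the input is arbitrary but slightly perturbed at random. Exact graph isomorphism is tractable in this model [15, 16], but this only decides whether the distance is zero. Noisy matching has been studied for pairs of correlated random graphs. Constant noise can be handled for Erdős–Rényi graphs [17, 18], and noise $O(\log^{-2}N)$ for graphs with unknown inhomogeneous edge probabilities [19]. The guarantees for convex relaxations in [20, 21, 22] require vanishing noise. In all these matching results the discrepancy between the two inputs is itself random. This leaves two questions. (1) Does smoothing allow the GW distance to an *arbitrary* second space to be approximated multiplicatively? (2) Can mirror descent be steered to the global optimum when the regularization is small?

We answer the first question affirmatively, and the second whenever one space is a noisy copy of the other. Both answers come from one structural result, Theorem 1. After smoothing, the relaxation of [12] certifies that every self-coupling of the space has distortion at least proportional to the mass it moves. Nothing is assumed about the unperturbed space, and the algorithm never sees it. It may, for example, be a strongly regular graph on which the relaxation fails completely. Theorem 3 deduces multiplicative guarantees against every second space and for every $\varepsilon\geq 0$. Theorem 6 deduces global convergence of MD and AMD, allowing inexact EOT solutions. To our knowledge these are the first multiplicative guarantees for GW, EGW or graph edit distance in this smoothed model.

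## 2. Gromov–Wasserstein problems and their relaxation

**Gromov–Wasserstein problems.** Let $\mu_0$ be uniform on $\mathcal X_0=[N]$, and let $\mu_1$ be any fully supported distribution on a finite set $\mathcal X_1$. Fix symmetric real kernels $\kappa_0,\kappa_1$ on these sets and $p>0$. Put $k=N|\mathcal X_1|$, and let $\mathcal K\subset\mathbb R^k$ be the set of couplings. Define
$$
\mathrm L_{(i,y),(i',y')}=|\kappa_0(i,i')-\kappa_1(y,y')|^p,\qquad \Delta=\|\mathrm L\|_{\max},\qquad \mathrm{KL}(x)=\mathrm{KL}(x\,\|\,\mu_0\otimes\mu_1).
$$
For $\varepsilon\ge0$, set
$$
F(x)=x^{\mathsf T}\mathrm Lx+\varepsilon\,\mathrm{KL}(x),\qquad \mathsf{EGW}=\min_{\mathcal K}F .
$$
The case $\varepsilon=0$ is the GW problem. Throughout, $c,C>0$ denote absolute constants that may change between occurrences.

**Pseudo-couplings.** A *pseudo-coupling* is a positive semidefinite $k\times k$ matrix $\nu$ with non-negative entries such that, for some $x_\nu\in\mathcal K$,
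$$
\sum_{y'}\nu(i,y,i',y')=x_\nu(i,y)\mu_0(i'),\qquad \sum_{i'}\nu(i,y,i',y')=x_\nu(i,y)\mu_1(y'). \tag{1}
$$
These are the feasible points of the relaxation in [12]. We also regard $\nu$ as the law of a random quadruple $(i,y,i',y')$. Then (1) says that $(i,y)$ has law $x_\nu$, is independent of $i'$, and is independent of $y'$. Define
$$
\widehat F(\nu)=\langle \mathrm L,\nu\rangle+\varepsilon\,\mathrm{KL}(x_\nu),\qquad \mathsf{SDP}=\min_\nu\widehat F(\nu).
$$
Since $xx^{\mathsf T}$ is a pseudo-coupling for each $x\in\mathcal K$, we have $\mathsf{SDP}\le\mathsf{EGW}$. The relaxed problem is convex. The ellipsoid method, run in the affine hull of the feasible set, solves it to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$ [23].

**Smoothed kernels.** Let $\sigma>0$ and $\tau\in(0,\frac12]$. A random symmetric kernel $\kappa_0$ with deterministic diagonal is *$(\sigma,\tau)$-smoothed* if its entries above the diagonal are independent and some $\sigma^{-1}$-Lipschitz function $\psi:\mathbb R\to[0,1]$ satisfies
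$$
\operatorname{Var}\psi(\kappa_0(i,j))\ge\tau^2\qquad\text{for all }i\ne j.
$$
The entries may have different laws and arbitrary means. The main examples are the following.

- (a) Add independent uniform variables on $[\sigma,2\sigma]$ to the off-diagonal entries of any pseudometric. The result is a metric, and it is $(\sigma/2,1/4)$-smoothed with $\psi(a)=2\operatorname{dist}(a/\sigma,\mathbb Z)$.
- (b) Add independent $\mathcal N(0,\sigma^2)$ variables to the off-diagonal entries of any kernel. The result is $(\sigma,1/5)$-smoothed with $\psi(a)=(1+\cos(a/\sigma))/2$.
- (c) Flip each vertex pair of any graph independently with probability $q\le\frac12$. The adjacency kernel is $(1,\sqrt{q/2})$-smoothed.

## 3. Rigidity of smoothed kernels

For a pseudo-coupling $\nu$ of $\mu_0$ with itself, write the quadruple as $(i,j,i',j')$, and let $t(\nu)=\nu(i\neq j)$ be the mass that it moves. We call $\kappa_0$ *$\gamma$-rigid* if every such $\nu$ satisfies
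$$
\mathbb E_\nu|\kappa_0(i,i')-\kappa_0(j,j')|^p\ \ge\ \gamma\,t(\nu). \tag{2}
$$
For permutations of a random graph, inequalities of this type are known as robust asymmetry [24]. The point of (2) is that it holds on a convex set over which we can optimize.

**Theorem 1 (Smoothing implies rigidity).** *There is an absolute constant $C$ with the following property. If $\kappa_0$ is $(\sigma,\tau)$-smoothed and $N\ge\tau^{-C}$, then with probability at least $1-\exp(-\tau^CN)$ the kernel $\kappa_0$ is $\gamma$-rigid with*
$$
\gamma=\sigma^p\,\tau^{C\max\{1,p\}}.
$$

In examples (a) and (b) this gives $\gamma=c_p\sigma^p$ with $c_p>0$ depending only on $p$, however small $\sigma$ is.

**Remark 2 (Method of proof).** Semidefinite isomorphisms with zero distortion are known to respect both matrix products and entrywise products [25]. Our argument is a quantitative counterpart of this fact. A pseudo-coupling with small distortion nearly preserves the resolvent entries of the kernel matrix. These entries give each edge a fingerprint that few other edges share. We compute the fingerprints from a blurred copy of the kernel, so that some randomness remains unused. A matrix chaos bound then shows that no pseudo-coupling can match distinct edges consistently with both the fingerprints and the unused randomness. This proves (2) up to an additive error, which a semigroup argument removes. Resolvents were used for graph matching, in a different way, in [20]. The blurring is Warner's randomized response [26].

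## 4. Mirror descent with semidefinite initialization

For $x\in\mathbb R^k$, let $S(x)$ be a solution of the EOT problem
$$
\min_{x'\in\mathcal K}\{2x^{\mathsf T}\mathrm Lx'+\varepsilon\,\mathrm{KL}(x')\}. \tag{3}
$$
Algorithm 1 is the AMD iteration of [6], started from the relaxation. The choice $\alpha=1$ gives classical MD.

> **Algorithm 1 (AMD with semidefinite initialization).**
> **Input:** tolerance $\zeta\geq 0$, step size $\alpha\in(0,1]$, iteration count $J$.
> 1. Find a pseudo-coupling $\nu$ with $\widehat F(\nu)\le\mathsf{SDP}+\zeta$, and set $x_0\gets x_\nu$.
> 2. For $j=0,\dots,J-1$, compute an approximation $\tilde x_j$ of $S(x_j)$, and set $x_{j+1}\gets(1-\alpha)x_j+\alpha\tilde x_j$.

Theorems 3 and 6 are deterministic statements about a $\gamma$-rigid kernel. On the event of Theorem 1 they therefore apply to all second spaces and all $\varepsilon$ simultaneously. Write
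$$
\bar\gamma=2^{-p}\gamma,\qquad \rho=1+8\Delta/\bar\gamma .
$$

### 4.1. Approximation for an arbitrary second space

**Theorem 3 (Global approximation).** *Let $\kappa_0$ be $\gamma$-rigid. Let $(\mathcal X_1,\kappa_1,\mu_1)$ and $\varepsilon\ge0$ be arbitrary, and put $w=\mathsf{EGW}+\zeta$.*

1. *The initial coupling satisfies $\mathsf{SDP}\le\mathsf{EGW}\le F(x_0)\le\rho\,(\mathsf{SDP}+\zeta)$.*
2. *If $\tilde x_0\in\mathcal K$ solves (3) at $x=x_0$ to within $\zeta$ in value, then*
$$
F(\tilde x_0)\le w+116\,\Delta(\rho/\bar\gamma)^2\,w^2 .
$$
3. *For any $\eta\in(0,1]$, a coupling $x$ with $F(x)\le(1+\eta)w$ can be found by solving $k^{O(\rho^4\eta^{-2}\log k)}$ further convex programs in $k$ variables.*

In example (a), with both original spaces of diameter at most one and $\sigma\le1$, part 1 gives the factor $O_p(\sigma^{-p})$. Part 2 gives the factor $1+O_p(\sigma^{-4p}\,\mathsf{EGW})$, up to the solver tolerance. Neither factor depends on $\varepsilon$ or on the sizes of the spaces.

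For graphs $G,H$ on $N$ vertices, let $\mathsf{ed}(G,H)$ be the least number of mismatched vertex pairs over all bijections.

**Corollary 4 (Smoothed robust graph isomorphism).** *Let $G$ be obtained from any graph on $N$ vertices by flipping each pair independently with probability $q\in[N^{-c},\frac12]$. With probability at least $1-\exp(-q^CN)$, the following holds for every graph $H$ on $N$ vertices. A deterministic polynomial-time algorithm finds a bijection whose number of mismatched pairs is at most*
$$
\mathsf{ed}(G,H)\Big(1+q^{-C}\,\frac{\mathsf{ed}(G,H)}{N^2}\Big).
$$

**Remark 5 (Sharpness).** Appendix A shows that the ratio $\mathsf{EGW}/\mathsf{SDP}$ can have order $\sigma^{-p}$ in example (a). Thus part 1 is sharp for this relaxation. A polynomial-time $(1+\eta)$-approximation in Corollary 4, for all fixed $q$ and $\eta$, would give a randomized additive approximation scheme for worst-case edit distance, because the algorithm could perturb $G$ itself. The known scheme for that problem takes quasi-polynomial time [10, 11].

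### 4.2. Convergence for a noisy copy

The next result gives convergence to the global minimizer itself. The discrepancy between the kernels may be adversarial.

**Theorem 6 (Global convergence under inexactness).** *Let $\kappa_0$ be $\gamma$-rigid and let $\mu_1$ be uniform. Suppose that some bijection $T:[N]\to\mathcal X_1$ satisfies*
$$
\max_i\frac1N\sum_l|\kappa_0(i,l)-\kappa_1(Ti,Tl)|^p\le\frac{\bar\gamma}8, \tag{4}
$$
*and let $0\le\varepsilon\le\bar\gamma/(8\log(44N\rho))$. Then $F$ has a unique global minimizer $x^\star$. If $\zeta\le\bar\gamma/(16\rho)$ and $\|\tilde x_j-S(x_j)\|_1\le\delta\le1/(4\rho)$ for all $j$, then for every $\alpha\in(0,1]$,*
$$
\|x_J-x^\star\|_1\le2(1-\alpha/2)^J+2\delta .
$$
*For $\varepsilon=0$, the minimizer is the coupling induced by $T$, and $\mathsf{SDP}=\mathsf{EGW}$.*

**Remark 7 (Step size and noise level).** The step size need not shrink with $\varepsilon$, in contrast with the general stationarity bound for AMD in [6]. In example (a), condition (4) permits a distortion that is a constant fraction of $\sigma$. This order is optimal. At distortion $2\sigma$ the second space may be the unperturbed one, and its symmetries can destroy uniqueness at $\varepsilon=0$.

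## 5. Proofs of main results

We begin with two properties of pseudo-couplings. Note first that they form a convex set, and that exchanging the roles of the two spaces turns a pseudo-coupling $\nu$ into a pseudo-coupling $\nu^{\rm rev}$.

**Lemma 8 (Composition).** *Let $\nu$ and $\nu'$ be pseudo-couplings of $(\mu,\mu')$ and $(\mu',\mu'')$. Then*
$$
(\nu\circ\nu')(i,j,i',j')=\sum_{y,y'}\frac{\nu(i,y,i',y')\,\nu'(y,j,y',j')}{\mu'(y)\mu'(y')}
$$
*is a pseudo-coupling of $(\mu,\mu'')$, with coupling $\sum_yx_\nu(i,y)x_{\nu'}(y,j)/\mu'(y)$.*

*Proof.* Non-negativity is clear, and summing over $j'$ or over $i'$ gives (1). By semidefiniteness, $\nu(i,y,i',y')=\sum_rU_r(i,y)U_r(i',y')$ for some real matrices $U_r$. Let $V_s$ be such factors for $\nu'$. The matrices $U_r\operatorname{diag}(\mu')^{-1}V_s$ are then factors for $\nu\circ\nu'$. ∎

The composition is the law of the endpoints of a Markov chain $(i,i')\to(y,y')\to(j,j')$.

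For a pseudo-coupling $\nu$ of $\mu_0$ with itself and a complex $N\times N$ matrix $B$, set
$$
D_\nu(B)=\mathbb E_\nu|B_{ii'}-B_{jj'}|^2 .
$$
The next lemma is the contraction property of noncommutative Dirichlet forms [27] in our setting.

**Lemma 9 (Spectral contraction).** *If $B$ is real symmetric and $f:\mathbb R\to\mathbb C$ is $\ell$-Lipschitz with $f(0)=0$, then $D_\nu(f(B))\le\ell^2D_\nu(B)$. Here $f$ acts on the eigenvalues of $B$.*

*Proof.* Write $N^2\nu(i,j,i',j')=\sum_rU_r(i,j)U_r(i',j')$. The symmetric matrix $\sum_rU_rU_r^{\mathsf T}$ has entries $N^2\sum_j\nu(i,j,i',j)\ge0$, and its rows sum to one by (1). Hence $\sum_rU_rU_r^{\mathsf T}\preceq I$. Likewise $\sum_rU_r^{\mathsf T}U_r\preceq I$.

Let $(\lambda_a,u_a)$ be an orthonormal eigensystem of $B$, and put $w_{ab}=\sum_r(u_a^{\mathsf T}U_ru_b)^2$. All row and column sums of $(w_{ab})$ are at most one. Since $(i,i')$ and $(j,j')$ are each uniform on $[N]^2$, expanding the square gives
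$$
N^2D_\nu(f(B))=\sum_{a,b}w_{ab}|f(\lambda_a)-f(\lambda_b)|^2+\sum_a\Big(2-\sum_bw_{ab}-\sum_bw_{ba}\Big)|f(\lambda_a)|^2 .
$$
Every coefficient is non-negative. Compare term by term with the same identity for $f(\lambda)=\lambda$. ∎

### 5.1. Proof of Theorem 1

Besides the inequalities of Hoeffding and McDiarmid, we use three published results. Below, $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|$ is the operator norm of a matrix.

- **Convex concentration** [28]. If $a$ has independent coordinates in $[0,1]$ and $g$ is convex and $\ell$-Lipschitz, then $\mathbb P(|g(a)-\mathbb Eg(a)|\ge u)\le Ce^{-cu^2/\ell^2}$. In particular, $\operatorname{Var}g(a)\le C\ell^2$.
- **Norm bound** [29, Corollary 3.12]. Let $X$ be a symmetric $N\times N$ matrix with independent, symmetrically distributed entries in $[-1,1]$, and suppose $\max_i\sum_j\mathbb EX_{ij}^2\le d$. Then $\mathbb P(\|X\|\ge3\sqrt d+u)\le Ne^{-cu^2}$.
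- **Decoupling** [30, Theorem 3.1.1]. For matrices $M_{ab}$ and independent uniform signs $\xi_a,\xi_a'$, we have $\mathbb E\|\sum_{a\ne b}\xi_a\xi_bM_{ab}\|\le C\,\mathbb E\|\sum_{a\ne b}\xi_a\xi'_bM_{ab}\|$.

An *edge* is a two-element subset of $[N]$. Let $\theta\le\frac12$ be the reciprocal of an integer, and put
$$
h=\theta^3,\qquad r=\tau/32,\qquad\mathcal Z=\{E+\mathrm ih:\ E\in h\mathbb Z\cap[-2,2]\}.
$$
Thus $|\mathcal Z|\le5/h$. For a symmetric matrix $B$ with entries in $[0,1]$, let $H=B/\sqrt N$ and $G(z)=(H-z)^{-1}$. The *fingerprint* of an edge is
$$
\Phi(\{i,j\})=\big(\sqrt N\,G_{ij}(z)\big)_{z\in\mathcal Z}.
$$
For a quadruple $(i,j,i',j')$, write $e=\{i,i'\}$ and $\bar e=\{j,j'\}$. The function $\lambda\mapsto(\lambda-z)^{-1}+z^{-1}$ is $h^{-2}$-Lipschitz and vanishes at zero. Lemma 9 therefore gives
$$
\mathbb E_\nu\big[|\Phi(e)-\Phi(\bar e)|^2\,\mathbf 1_{\{i\ne i',\,j\ne j'\}}\big]\le5\theta^{-15}D_\nu(B). \tag{5}
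$$
So the sensitivity of the fingerprints is polynomial in $1/\theta$. We now show that their collision rate is exponentially small.

**Lemma 10 (Fingerprints rarely collide).** *Let $B$ have a deterministic diagonal and independent entries above it, all in $[0,1]$, the latter with variance at least $\tau^2/4$. Suppose $\theta\le c\tau^2$ and $N\ge C\theta^{-24}$. For some $\omega=Ce^{-c\tau^2/\theta}$ there is a set of edges $\mathcal E$, determined by $B$, with the following properties.*

1. *For each $v\in\mathbb C^{\mathcal Z}$, the graph $\{e\in\mathcal E:|\Phi(e)-v|\le r\}$ has maximum degree at most $\omega N+1$.*
2. *The expected number of edges outside $\mathcal E$ is at most $(40\theta/\tau^2+\omega)N^2$.*

*Proof.* Fix $j$. Let $H'$ be $H$ with row and column $j$ deleted, and let $G'$ be its resolvent.

*Step 1: most local spectral measures are diffuse.* Fix $z\in\mathcal Z$. Put $v_i=\operatorname{Im}G'_{ii}(z)$ and $\bar v=N^{-1}\sum_{i\ne j}v_i$. Each column of $H'$ has norm at most one, so the spectral measure of each coordinate vector gives mass at least $3/4$ to $[-2,2]$. Hence $\bar v\ge ch$.

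Let $G''$ be the resolvent after also deleting index $i$. Let $b$ be row $i$ of $H'$ without its diagonal entry, and put $Q_i=b^{\mathsf T}(\operatorname{Im}G'')b\in[0,1/h]$. The Schur complement formula gives $\operatorname{Im}(-1/G'_{ii})=h+Q_i$, so
$$
v_i\le(h+Q_i)^{-1}.
$$
Let $\mathbb E_b$ denote expectation over $b$, which is independent of $G''$. Since $\operatorname{Im}G''\succeq0$, and $|\operatorname{tr}G'-\operatorname{tr}G''|\le C/h$ by interlacing,
$$
\mathbb E_bQ_i\ge\frac{\tau^2}{4N}\operatorname{tr}\operatorname{Im}G''\ge\frac{\tau^2}4\bar v-\frac C{hN}.
$$
The quantity $\sqrt{Q_i}$ is convex and $(hN)^{-1/2}$-Lipschitz in $\sqrt N\,b$, and it is at most $h^{-1/2}$. Convex concentration therefore gives $\mathbb E|Q_i-\mathbb E_bQ_i|\le C/(h\sqrt N)$.

Thus $\tau^2\bar v/4\le Q_i+R_i$, where $R_i\geq0$ and $\mathbb ER_i\le C/(h\sqrt N)$. Multiplying by $v_i^2$ gives $\tau^2\bar v\,v_i^2/4\le v_i+R_i/h^2$. Sum over $i$, divide by $N\bar v$, and take expectations to obtain
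$$
\mathbb E\,\frac1N\sum_{i\ne j}v_i^2\le\frac4{\tau^2}\Big(1+\frac C{h^4\sqrt N}\Big)\le\frac8{\tau^2}.
$$
Define
$$
\mathcal V_j=\{i\ne j:\ h\operatorname{Im}G'_{ii}(z)\le\theta\text{ for all }z\in\mathcal Z\}.
$$
By Markov's inequality and a union bound, the expected number of $i\ne j$ outside $\mathcal V_j$ is at most $(5/h)(h/\theta)^2\,8N/\tau^2=40\theta N/\tau^2$.

*Step 2: a small-ball estimate.* Condition on $H'$, which determines $\mathcal V_j$, and take distinct $i,l\in\mathcal V_j$. Let $u$ be the difference of the coordinate vectors of $i$ and $l$. Let $a$ be row $j$ of $B$ without its diagonal entry. The Schur complement formulas give
$$
\sqrt N\,(G_{ij}-G_{lj})=-G_{jj}\,a^{\mathsf T}G'u,\qquad|G_{jj}|^{-1}\le|z|+1+1/h\le2/h .
$$
Put $P_z(\lambda)=h^2/((\lambda-\operatorname{Re}z)^2+h^2)$, so that $P_z(H')=h\operatorname{Im}G'(z)$. Let $V$ be the real matrix with rows $(P_z(H')u)^{\mathsf T}$, $z\in\mathcal Z$. Then
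$$
|\Phi(\{i,j\})-\Phi(\{l,j\})|\ge\tfrac12|Va| .
$$

Let $\mathsf m$ be the spectral measure of $H'$ at $u$. It has total mass $2$ and second moment $|H'u|^2\le1$, so $\mathsf m([-2,2])\ge1$. At each point of $[-2,2]$ some $P_z$ is at least $\frac12$. Hence $\|V\|_{\mathrm F}^2\ge\frac14$, and so $\mathbb E|Va|^2\ge\tau^2/16$.

The matrix $VV^{\mathsf T}$ has non-negative entries $\int P_zP_{z'}\,d\mathsf m$, and $\sum_{z'}P_{z'}\le5$ pointwise. Since $i,l\in\mathcal V_j$, its row sums are at most
$$
5\,u^{\mathsf T}P_z(H')u\le10\big(P_z(H')_{ii}+P_z(H')_{ll}\big)\le20\theta .
$$
Thus $a\mapsto|Va|$ is convex and $\sqrt{20\theta}$-Lipschitz. Its variance is at most $C\theta$, so $\mathbb E|Va|\ge\tau/6$ when $\theta\le c\tau^2$. By convex concentration,
$$
\mathbb P\big(|\Phi(\{i,j\})-\Phi(\{l,j\})|\le2r\ \big|\ H'\big)\le\mathbb P(|Va|\le\tau/8\mid H')\le Ce^{-c\tau^2/\theta}=:\omega^2 .
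$$

*Step 3: pruning.* Call $(i,j)$ *good* if $i\in\mathcal V_j$ and at most $\omega N$ indices $l\in\mathcal V_j\setminus\{i\}$ satisfy $|\Phi(\{i,j\})-\Phi(\{l,j\})|\le2r$. By Step 2 and Markov's inequality, the probability that $i\in\mathcal V_j$ and $(i,j)$ is not good is at most $\omega$. Let $\mathcal E$ consist of the edges that are good in both orientations. Property 1 follows from the triangle inequality. Property 2 follows from the last bound and Step 1. ∎

Let $E_e$ denote the adjacency matrix of the single edge $e$.

**Lemma 11 (A masked chaos).** *Let $(\xi_e)$ be independent uniform signs. Let $s(e,\bar e)\in[-1,1]$ be deterministic, with $s(e,e)=0$. Suppose that for each $e$ the graph $\{\bar e:s(e,\bar e)\ne0\}$ has maximum degree at most $d$. Then*
$$
W=\sum_{e,\bar e}s(e,\bar e)\,\xi_e\xi_{\bar e}\,E_e\otimes E_{\bar e}\qquad\text{satisfies}\qquad\mathbb E\|W\|\le C\sqrt{N(d+\log N)}.
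$$

*Proof.* By decoupling, it suffices to bound $W'=\sum_e\xi_eE_e\otimes\Gamma_e$, where $\Gamma_e=\sum_{\bar e}s(e,\bar e)\xi'_{\bar e}E_{\bar e}$. Put $\Gamma=\max_e\|\Gamma_e\|$. The norm bound and a union bound give $\mathbb E\Gamma\le C\sqrt{d+\log N}$.

Condition on $\xi'$, and let $\Xi=\sum_e\xi_eE_e$. Expand the trace over closed walks $(e_1,\dots,e_{2n})$ in the complete graph. Each expected product of signs is $0$ or $1$, so
$$
\mathbb E_\xi\operatorname{tr}(W')^{2n}=\sum\mathbb E[\xi_{e_1}\cdots\xi_{e_{2n}}]\operatorname{tr}(\Gamma_{e_1}\cdots\Gamma_{e_{2n}})\le N\Gamma^{2n}\,\mathbb E\operatorname{tr}\Xi^{2n}\le N^2\Gamma^{2n}\,\mathbb E\|\Xi\|^{2n}.
$$
For $n=\lceil\log N\rceil$, the norm bound gives $(\mathbb E\|\Xi\|^{2n})^{1/2n}\le C\sqrt N$. Hence $\mathbb E_\xi\|W'\|\le C\Gamma\sqrt N$, and averaging over $\xi'$ finishes the proof. ∎

From now on, let $A_{ij}=\psi(\kappa_0(i,j))$. The entries of $A$ lie in $[0,1]$. Those above the diagonal are independent and have variance at least $\tau^2$.

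**Proposition 12 (Rigidity up to an additive error).** *If $N\ge\tau^{-C}$, there is $\Lambda\in[1,\tau^{-C}]$ such that, with probability at least $1-\exp(-c\tau^4N^2/\Lambda^2)$, every pseudo-coupling of $\mu_0$ with itself satisfies*
$$
t(\nu)\le\tau^2/32+\Lambda D_\nu(A). \tag{6}
$$

*Proof.* Take $\theta=1/\lceil\tau^{-C_1}\rceil$ for a large absolute constant $C_1$, and let $m=\theta^{-16}$.

*Step 1: blurring.* Let $B$ have the same diagonal as $A$. Independently for each edge $e$, let $B_e$ be a point of $\{1/m,2/m,\dots,1\}$ nearest to $A_e$ with probability $1-1/m$, and a uniformly random point of this grid otherwise. Then $\mathbb E|A_e-B_e|^2\le2/m$, and so $\operatorname{Var}B_e\ge\tau^2/4$. Construct $\Phi$ and $\mathcal E$ from $B$ by Lemma 10, and define
$$
\Omega=\{(e,\bar e):\ e,\bar e\text{ are distinct edges},\ \bar e\in\mathcal E,\ |\Phi(e)-\Phi(\bar e)|\le r\}.
$$

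By (1), each of the events $i=i'$, $j=j'$ and $i=j'$ has $\nu$-probability $1/N$. Outside these events, $i\ne j$ implies that $e$ and $\bar e$ are distinct edges. Also $D_\nu(B)\le3D_\nu(A)+6N^{-2}\|A-B\|_{\mathrm F}^2$. Therefore (5) and Markov's inequality give
$$
t(\nu)\le\nu(\Omega)+\frac3N+\frac{2|\mathcal E^c|}{N^2}+\frac{5}{\theta^{15}r^2}\Big(3D_\nu(A)+\frac{6\|A-B\|_{\mathrm F}^2}{N^2}\Big). \tag{7}
$$

*Step 2: the unused randomness.* Given $B$, the entries $A_e$ are still independent. Every grid value has probability at least $m^{-2}$ given $A_e$. By Bayes' rule, the conditional law of $A_e$ given $B$ therefore dominates $m^{-2}$ times its unconditional law.

Let $A'$ be a conditionally independent copy of $A$ given $B$, and set
$$
\mathcal T=\{e:|A_e-A'_e|\ge\tau/2\}.
$$
For every $a\in[0,1]$ we have $\tau^2\le\mathbb E|A_e-a|^2\le\tau^2/4+\mathbb P(|A_e-a|\ge\tau/2)$. Consequently, given $(A,B)$, the events $\{e\in\mathcal T\}$ are independent, and each has probability at least $q_0=\tau^2/(2m^2)$.

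Let $\mathcal G$ be the $\sigma$-field generated by $B$ and the unordered pairs $\{A_e,A_e'\}$. By exchangeability, the signs $\xi_e=\operatorname{sign}(A_e-A'_e)$, $e\in\mathcal T$, are independent and uniform given $\mathcal G$.

Fix $(e,\bar e)\in\Omega\cap\mathcal T^2$. Given $\mathcal G$, each of the four values of $(\xi_e,\xi_{\bar e})$ determines $A_e-A_{\bar e}$. Call such a value *close* if it gives $|A_e-A_{\bar e}|<\tau/4$. Changing exactly one sign changes $A_e-A_{\bar e}$ by at least $\tau/2$. Hence all close values have the same product $\xi_e\xi_{\bar e}$. Let $s(e,\bar e)$ be this product, or $1$ if no value is close. Set $s=0$ outside $\Omega\cap\mathcal T^2$.

The array $s$ is $\mathcal G$-measurable. By Lemma 10, it satisfies the hypothesis of Lemma 11 with $d=\omega N+1$. Applying that lemma conditionally on $\mathcal G$, the associated matrix $W$ satisfies
$$
\mathbb E\|W\|\le CN\sqrt{\omega+N^{-1}\log N}. \tag{8}
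$$

*Step 3: testing against $W$.* By (1), $\nu(i,j,i,j)\le x_\nu(i,j)/N$, so $\operatorname{tr}\nu\le1/N$. On $\Omega\cap\mathcal T^2$ we have $s(e,\bar e)\xi_e\xi_{\bar e}=1$ unless $|A_e-A_{\bar e}|\ge\tau/4$. Since $\nu\succeq0$, it follows that
$$
\frac{\|W\|}N\ge\langle\nu,W\rangle\ge\nu(\Omega\cap\mathcal T^2)-\frac{32}{\tau^2}D_\nu(A).
$$
Now fix $A$ and $\nu$, and average over the auxiliary variables $B$ and $A'$. The two edges of a pair in $\Omega$ are distinct, so
$$
q_0^2\,\mathbb E[\nu(\Omega)\mid A]\le N^{-1}\mathbb E[\|W\|\mid A]+32\tau^{-2}D_\nu(A).
$$
Insert this into the conditional expectation of (7), and put $\Lambda=32(\tau q_0)^{-2}+15\theta^{-15}r^{-2}\le\tau^{-C}$. The resulting bound on $t(\nu)-\Lambda D_\nu(A)$ does not depend on $\nu$. Thus $Z(A)=\max_\nu\{t(\nu)-\Lambda D_\nu(A)\}$ satisfies
$$
Z(A)\le\mathbb E\Big[\frac{\|W\|}{q_0^2N}+\frac3N+\frac{2|\mathcal E^c|}{N^2}+\frac{30\|A-B\|_{\mathrm F}^2}{\theta^{15}r^2N^2}\ \Big|\ A\Big].
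$$
By (8) and Lemma 10,
$$
\mathbb EZ\le C\Big(\tau^{-4}\theta^{-64}\sqrt{\omega+N^{-1}\log N}+N^{-1}+\omega+\theta\tau^{-2}\Big).
$$
For $C_1\geq4$ we have $\omega\le C\exp(-c\theta^{-1/2})$. Choose $C_1$ large, and then take $N\ge\tau^{-C}$ with $C$ large. This gives $\mathbb EZ\le\tau^2/64$.

Changing one variable $A_e$ changes each $D_\nu(A)$ by at most $4/N^2$. It therefore changes $Z$ by at most $4\Lambda/N^2$. McDiarmid's inequality gives $\mathbb P(Z>\tau^2/32)\le\exp(-c\tau^4N^2/\Lambda^2)$. ∎

**Proof of Theorem 1.** For $i\ne j$, the variables $(A_{il}-A_{jl})^2$, $l\notin\{i,j\}$, are independent and have mean at least $2\tau^2$. By Hoeffding's inequality, with probability at least $1-N^2e^{-\tau^4N/2}$,
$$
\frac1N\sum_l(A_{il}-A_{jl})^2\ge\tau^2\qquad\text{for all }i\ne j. \tag{9}
$$
For $C$ large, (6) and (9) hold together with the probability claimed. We show that they imply
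$$
D_\nu(A)\ge\gamma_0\,t(\nu)\quad\text{for all }\nu,\qquad\gamma_0=\tau^4/(64\Lambda). \tag{10}
$$

Averaging $\nu$ with $\nu^{\rm rev}$ changes neither side, so assume $\nu=\nu^{\rm rev}$. Write $t=t(\nu)$. We may suppose that $t>0$ and $D_\nu(A)\le\tau^2t/2$, since otherwise (10) holds. The matrix $P=Nx_\nu$ is symmetric and stochastic. The numbers $t_a=1-P_{aa}$ have mean $t$.

We first show that many points move. Since $i'$ is uniform and independent of $(i,j)$, inequality (9) gives
$$
D_\nu(A)\ge\mathbb E_\nu\big[(A_{ii'}-A_{ji'})^2\mathbf 1_{\{i\ne j,\ i'=j'\}}\big]\ge\tau^2t-\nu(i\ne j,\ i'\ne j').
$$
By (1), $\nu(i=a,\,j\ne a,\,i'=b,\,j'\ne b)\le\min\{t_a,t_b\}/N^2$. With $\mathcal S=\{a:t_a\ge\tau^2t/4\}$, we obtain
$$
\frac{\tau^2t}2\le\frac1{N^2}\sum_{a,b}\min\{t_a,t_b\}\le\frac{\tau^2t}4+\frac{|\mathcal S|}N\,t .
$$
Hence $|\mathcal S|\ge\tau^2N/4$.

Next we amplify this motion. Let $u=2/(\tau^2t)$. Let $\nu_u$ be the mixture of the $n$-fold compositions of $\nu$, where $n$ is Poisson with mean $u$ and $n=0$ gives the identity coupling. By Lemma 8, $\nu_u$ is a pseudo-coupling.

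The matrix $\Psi_{(i,i'),(j,j')}=N^2\nu(i,j,i',j')$ is symmetric and stochastic, and $D_\nu(A)=2N^{-2}\langle A,(I-\Psi)A\rangle$. Passing from $\nu$ to $\nu_u$ replaces $\Psi$ by $e^{-u(I-\Psi)}$. It replaces $P$ by $e^{-uQ}$, where $Q=I-P\succeq0$. Since $1-e^{-u\lambda}\le u\lambda$,
$$
D_{\nu_u}(A)\le uD_\nu(A).
$$
We have $Q_{aa}=t_a$ and $(Q^2)_{aa}\le2t_a^2$. For $a\in\mathcal S$, the number $v=1/(2t_a)$ is at most $u$. The spectral theorem then gives
$$
1-(e^{-uQ})_{aa}\ge1-(e^{-vQ})_{aa}\ge vt_a-v^2t_a^2=\tfrac14 .
$$
Thus $t(\nu_u)\ge\tau^2/16$. Applying (6) to $\nu_u$ yields $\tau^2/32\le\Lambda uD_\nu(A)$, which is (10).

Finally, put $X=|A_{ii'}-A_{jj'}|\in[0,1]$, so that $|\kappa_0(i,i')-\kappa_0(j,j')|\ge\sigma X$. For $p\le2$ we have $\mathbb E_\nu X^p\ge\gamma_0t$. For $p>2$, note that $X$ vanishes outside an event of probability at most $2t$. Hölder's inequality then gives $\mathbb E_\nu X^p\ge2t(\gamma_0/2)^{p/2}$. Since $\gamma_0\ge\tau^C$, the theorem follows. ∎

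### 5.2. Proof of Theorem 3

We record two consequences of rigidity. Perturb the identity coupling by exchanging mass $u/N$ between two points $i\ne j$. Applying (2) and letting $u\downarrow0$ gives
$$
\frac1N\sum_l|\kappa_0(i,l)-\kappa_0(j,l)|^p\ge\frac\gamma2 . \tag{11}
$$

For $x,x'\in\mathcal K$, draw $y\sim\mu_1$, and then independently draw $i\sim x(\cdot\mid y)$ and $j\sim x'(\cdot\mid y)$. Put $\mathsf d(x,x')=\mathbb P(i\ne j)$, so that $\|x-x'\|_1\le2\mathsf d(x,x')$. For pseudo-couplings $\nu,\nu'$ of $(\mu_0,\mu_1)$, apply (2) to $\nu\circ(\nu')^{\rm rev}$ and use $|a+b|^p\le2^p(|a|^p+|b|^p)$. This gives
$$
\bar\gamma\,\mathsf d(x_\nu,x_{\nu'})\le\langle \mathrm L,\nu\rangle+\langle \mathrm L,\nu'\rangle . \tag{12}
$$
In the rest of the proof, $\nu$ is the pseudo-coupling from Algorithm 1 and $x^\star$ is a global minimizer of $F$.

*Part 1.* Let $\pi(y)$ maximize $x_0(\cdot\mid y)$. Since $\max_ix_0(i\mid y)\ge\sum_ix_0(i\mid y)^2$,
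$$
x_0(i\ne\pi(y))\le\mathsf d(x_0,x_0)\le2\langle \mathrm L,\nu\rangle/\bar\gamma .
$$
Under both $\nu$ and $x_0x_0^{\mathsf T}$, the pair $(y,y')$ has law $\mu_1\otimes\mu_1$. Under both, $(i,i')=(\pi(y),\pi(y'))$ except with probability at most $2\mathsf d(x_0,x_0)$. Therefore
$$
x_0^{\mathsf T}\mathrm Lx_0\le\langle \mathrm L,\nu\rangle+4\Delta\,\mathsf d(x_0,x_0)\le\rho\langle \mathrm L,\nu\rangle .
$$
Adding the non-negative entropic term gives $F(x_0)\le\rho\widehat F(\nu)$.

*Part 2.* Define $\ell(x)=2x_0^{\mathsf T}\mathrm Lx-x_0^{\mathsf T}\mathrm Lx_0+\varepsilon\mathrm{KL}(x)$. Then
$$
F(x)=\ell(x)+(x-x_0)^{\mathsf T}\mathrm L(x-x_0). \tag{13}
$$
Since $\ell(\tilde x_0)\le\ell(x^\star)+\zeta$,
$$
F(\tilde x_0)\le w+\Delta\big(\|x^\star-x_0\|_1^2+\|\tilde x_0-x_0\|_1^2\big).
$$
Inequality (12) with $\nu'=x^\star(x^\star)^{\mathsf T}$ gives $\|x^\star-x_0\|_1\le4w/\bar\gamma$.

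For the other distance, compare $\tilde x_0$ with $x_0$ in (3). This gives $2x_0^{\mathsf T}\mathrm L\tilde x_0\le2F(x_0)+\zeta\le3\rho w$. Draw $(i,j,y)$ as in the definition of $\mathsf d(x_0,\tilde x_0)$, and independently draw $(l,y')\sim x_0$. Using (11), and then comparing both kernel values with $\kappa_1(y,y')$, we get
$$
\frac\gamma2\,\mathsf d(x_0,\tilde x_0)\le\mathbb E|\kappa_0(i,l)-\kappa_0(j,l)|^p\le2^p\big(x_0^{\mathsf T}\mathrm Lx_0+x_0^{\mathsf T}\mathrm L\tilde x_0\big)\le2^p\cdot\tfrac52\rho w .
$$
Hence $\|\tilde x_0-x_0\|_1\le10\rho w/\bar\gamma$, which proves the claim.

*Part 3.* We apply the sampling idea of [10] to the difference $x^\star-x_0$. By (12), its $1$-norm is at most the computable radius
$$
R=\min\{2,\ 2(\widehat F(\nu)+F(x_0))/\bar\gamma\}\le4\rho w/\bar\gamma .
$$
So $x^\star-x_0$ is the mean of a random vector that equals either zero or $\pm R$ times a coordinate vector. Let $\beta=\eta/(2\rho^2)$. By Hoeffding's inequality, some average $v$ of $n=O(\beta^{-2}\log k)$ such vectors satisfies $\|\mathrm L(x^\star-x_0-v)\|_\infty\le\beta\Delta R$.

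For each of the at most $(2k+1)^n$ candidates $v$, minimize the convex function
$$
U_v(x)=\ell(x)+v^{\mathsf T}\mathrm L(x-x_0)+R\,\|\mathrm L(x-x_0-v)\|_\infty
$$
to accuracy $\zeta$ over $\{x\in\mathcal K:\|x-x_0\|_1\le R\}$. Return the solution with the smallest value of $F$. By (13), $F\le U_v$ on this set. For the successful candidate,
$$
U_v(x^\star)-F(x^\star)\le2\beta\Delta R^2\le16\beta\Delta\rho w/\bar\gamma\le2\beta\rho^2w=\eta w .
$$
The output thus has value at most $\mathsf{EGW}+\eta w+\zeta=(1+\eta)w$. ∎

### 5.3. Proof of Corollary 4

Use adjacency kernels and uniform weights, with $p=1$ and $\varepsilon=0$. Then $\Delta\le1$, and Theorem 1 gives $\gamma\ge q^C$. A bijection with $n$ mismatched pairs induces a coupling of value $2n/N^2$. In particular, $\mathsf{EGW}\le2\,\mathsf{ed}(G,H)/N^2$.

Problem (3) is now a linear assignment problem, so we may take $\tilde x_0$ to be induced by a bijection. Choose $\zeta=N^{-C}$ with $C$ large. By Theorem 3(2), the number $n$ of mismatches of this bijection satisfies
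$$
n-\mathsf{ed}(G,H)\le q^{-C}\,\mathsf{ed}(G,H)^2/N^2+\tfrac12 .
$$
The left side is an integer, so it is at most twice the first term on the right. ∎

### 5.4. Proof of Theorem 6

Relabel $\mathcal X_1$ so that $T$ is the identity, and let $x_T$ be the induced coupling. For $x\in\mathcal K$, put $t(x)=x(i\ne j)=\frac12\|x-x_T\|_1$. Define
$$
u=\bar\gamma/(4\varepsilon)\ge2\log(44N\rho),\qquad\bar t=eNe^{-u}\le1/(8\rho),
$$
with $\bar t=0$ if $\varepsilon=0$. The difference $\mathrm{KL}(x_T)-\mathrm{KL}(x)$ is the conditional entropy of $j$ given $i$. By Fano's inequality it is at most $t(x)\log(eN/t(x))$. Therefore
$$
t(x)>\bar t\quad\Longrightarrow\quad\varepsilon\big(\mathrm{KL}(x_T)-\mathrm{KL}(x)\big)<\bar\gamma\,t(x)/4 . \tag{14}
$$

*Step 1: localization.* Put $\mathsf e_{jj'}=|\kappa_0(j,j')-\kappa_1(j,j')|^p$, and let $\nu$ be any pseudo-coupling. Then $x_T^{\mathsf T}\mathrm Lx_T=\mathbb E_\nu\mathsf e_{jj'}$. Outside the event $\mathcal M=\{i\ne j\}\cup\{i'\ne j'\}$, the loss equals $\mathsf e_{jj'}$. On $\mathcal M$, it is at least $2^{-p}|\kappa_0(i,i')-\kappa_0(j,j')|^p-\mathsf e_{jj'}$. By (1) and (4), $\mathbb E_\nu[\mathsf e_{jj'}\mathbf 1_{\mathcal M}]\le\bar\gamma\,t(\nu)/4$. Rigidity now gives
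$$
\langle \mathrm L,\nu\rangle-x_T^{\mathsf T}\mathrm Lx_T\ge\bar\gamma\,t(\nu)/2 .
$$
This proves the last sentence of the theorem. Together with (14), it shows that every global minimizer has $t\le\bar t$, and that $t(x_0)\le\max\{\bar t,4\zeta/\bar\gamma\}$. Hence $x_0$ and all global minimizers lie in
$$
\mathcal B=\{x\in\mathbb R^k:\|x-x_T\|_1\le1/(2\rho)\}.
$$

*Step 2: invariance.* By (4) and (11), the entries of $\mathrm Lx_T$ are at most $\bar\gamma/8$ on the diagonal and at least $3\bar\gamma/8$ off it. For $x\in\mathcal B$ we have $\|2\mathrm L(x-x_T)\|_\infty\le\Delta/\rho\le\bar\gamma/8$. So each off-diagonal entry of $2\mathrm Lx$ exceeds each diagonal entry by at least $\bar\gamma/4$.

Comparing $S(x)$ with $x_T$ in (3) and using (14) gives $t(S(x))\le\bar t$. Thus $\|S(x)-x_T\|_1\le1/(4\rho)$. Since $\delta\le1/(4\rho)$ and $\mathcal B$ is convex, all iterates remain in $\mathcal B$.

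*Step 3: contraction.* If $\varepsilon=0$, then $S$ is constant on $\mathcal B$. Otherwise take $x,x'\in\mathcal B$, and put $y=S(x)$ and $y'=S(x')$. These EOT solutions are strictly positive, and their optimality conditions give
$$
\varepsilon\langle\log y-\log y',y-y'\rangle=-2(y-y')^{\mathsf T}\mathrm L(x-x')\le2\Delta\|y-y'\|_1\|x-x'\|_1 .
$$
As $y$ and $y'$ have equal row sums, at least half of $\|y-y'\|_1$ comes from off-diagonal entries. By Cauchy–Schwarz,
$$
\langle\log y-\log y',y-y'\rangle\ge\sum_{i\ne j}\frac{(y_{ij}-y'_{ij})^2}{y_{ij}+y'_{ij}}\ge\frac{\|y-y'\|_1^2}{8\bar t}.
$$
The Lipschitz constant of $S$ on $\mathcal B$ is therefore at most
$$
16\Delta\bar t/\varepsilon\le8e\rho N\,ue^{-u}\le8e\rho N\,e^{-u/2}\le\tfrac12 .
$$

By convexity of $\mathrm{KL}$, a global minimizer of $F$ solves its own linearized problem (3). It is thus a fixed point of $S$ in $\mathcal B$, and so it is unique. Finally,
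$$
\|x_{j+1}-x^\star\|_1\le(1-\alpha/2)\|x_j-x^\star\|_1+\alpha\delta ,
$$
and iterating this inequality proves the theorem. ∎

## 6. Conclusion

Perturbing the costs of one space makes the semidefinite relaxation of GW accurate up to a constant factor against every other space, at every level of regularization. Mirror descent started from this relaxation then has global guarantees: a quadratic error after one step in general, and linear convergence to the minimizer for noisy copies at small $\varepsilon$.

The results have limits. The perturbed space carries uniform weights, and its costs are perturbed independently, which does not cover perturbing the points of a Euclidean cloud. The exponent of $\tau$ is large and has not been optimized. The initialization involves a $k\times k$ matrix, so it is polynomial but expensive. Two open problems are to obtain the same guarantees from a cheaper initialization, and to decide whether the factor in Corollary 4 can be reduced to $O(1/q)$.

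## Appendix A. Sharpness of the approximation factor

The $4\times4$ rook's graph and the Shrikhande graph are non-isomorphic strongly regular graphs with parameters $(16,6,2,2)$. Give each uniform weights and half its path metric. Their GW value $g_p$ is positive.

For $a\in\{0,1,2\}$, let $R_a$ and $R_a'$ be the indicator matrices of path distance $a$ in the two graphs. As in [25], set
$$
\nu=16^{-2}\sum_{a=0}^2\frac{R_a\otimes R_a'}{\|R_a\|_{\mathrm F}^2}.
$$
This matrix is non-negative, satisfies (1) with the product coupling, and has zero distortion. The map $R_a\mapsto R_a'$ extends to a trace-preserving isomorphism of the two adjacency algebras. The sum defining $\nu$ is therefore unchanged if the orthonormal basis $R_a/\|R_a\|_{\mathrm F}$ is replaced by the normalized spectral projections, with the same replacement in the second algebra. Hence $\nu\succeq0$.

Now repeat each vertex of the rook's graph $N/16$ times, and perturb the resulting pseudometric as in example (a). Take the Shrikhande graph as the second space, and let $\varepsilon=0$. Composing the projection onto the rook's graph with $\nu$ shows that $\mathsf{SDP}\le(2\sigma)^p$. Every true coupling projects to a coupling of the two 16-point spaces, so $\mathsf{EGW}\ge2^{-p}g_p-(2\sigma)^p$. For small $\sigma$ it follows that $\mathsf{EGW}\ge c_p\,\sigma^{-p}\,\mathsf{SDP}$ for some $c_p>0$.
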